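# Tight complexity bounds for Horn predicates defined by deletions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Restricted Horn programs serve as finite descriptions of infinite sets of terms, for instance as types or sorts. The value of such a formalism depends on the sets it can describe and on the cost of testing them for emptiness.

For tree automata this test takes polynomial time. For the intersection of arbitrarily many automata it is EXPTIME-complete [4]. Semi-linear term declarations [9] and automata with equality tests between brothers [1] also describe some non-regular sets, such as the complete binary trees.

Limet and Salzer [5] study *cs-programs*, in which the arguments of a clause body are pairwise distinct variables. They translate into this form programs with linear bodies in which no variable lies deeper in the body than in the head. This gives decidability for the programs with linear heads considered below.

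Burghardt [2] requires each body term to lie below the head in an ordering that commutes with unification. He constructs such an ordering from deletions of path segments, and controls repeated variables by a global congruence on paths. His algorithm *inh* tests satisfiability. Under an additional condition on pairs of clauses, his algorithm *inf* computes conjunctions. Both allow at most one body atom per clause. The termination argument for *inh* yields a doubly exponential bound on the number of goals, and no lower bound is given. He asks when more body atoms can be allowed, and suggests that the resulting class might contain the semi-linear declarations.

A deletion cannot copy a subterm, exchange two subterms, or move a subterm away from the root. We show that the doubly exponential bound is nevertheless attained. For the deletion ordering, satisfiability is **EXPSPACE-complete** with one body atom and **2EXPTIME-complete** with arbitrarily many. With one body atom and the pair condition it is **PSPACE-complete**. The lower bounds need only linear heads over a fixed signature. The upper bounds allow repeated variables, subject to the global congruence. Even with arbitrarily many body atoms, the class does not contain the semi-linear declarations.

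Throughout, we require the deletions of a clause to lie inside its head. This is not stated in [2], but without it satisfiability is undecidable (Example 14).

## 2 Overview

Terms are built from variables and a finite set of constructors that contains a constant. A term is *linear* if no variable occurs in it twice. The number of nodes of $t$ is $|t|$.

A *path* is a word of letters $f.k$, where $f$ is a constructor and $k$ is one of its argument positions. The paths of a term are the empty word $\varepsilon$ and, for $f(t_1,\dots,t_n)$, the words $f.k.u$ with $u$ a path of $t_k$. We write $t/u$ for the subterm at $u$. If it is a variable, $u$ is a *variable path*. Every path counts as a prefix and an extension of itself. A *congruence* is an equivalence on paths such that $u\equiv v$ implies $u.w\equiv v.w$.

A program consists of clauses

$$p_i(t_i)\leftarrow p_{i1}(t_{i1})\wedge\dots\wedge p_{in_i}(t_{in_i})\qquad(1\le i\le m)\tag{1}$$

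and a query $p_0(t_0)$. A *solution* is a ground instance $t$ of $t_0$ for which $p_0(t)$ is provable. The program is *satisfiable* if it has a solution. We write $N$ for its size and $d$ for the greatest depth of its terms.

**Definition 2** (following [2]). The *deletion* $q\leftarrow q.q'$ is the partial map on paths that

- fixes each path not extending $q$,
- sends $q.q'.w$ to $q.w$, and
- is undefined elsewhere.

It *applies* to $t$ if $q.q'$ is a path of $t$. It then replaces $t/q$ by $t/q.q'$. A sequence $S$ of deletions, possibly empty, applies to $t$ if its members apply in turn. The resulting term is $S(t)$. A path $u$ *survives* $S$ if its image $S(u)$ is defined.

**Definition 3.** A program is *admissible* if there are deletion sequences $S_{ij}$ and a congruence $\equiv$ with the following properties.

1. For $j\ne j'$, the terms $t_{ij}$ and $t_{ij'}$ share no variable.
2. $S_{ij}$ applies to $t_i$, and $t_{ij}=S_{ij}(t_i)$.
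3. Within each of $t_0,\dots,t_m$, occurrences of the same variable have congruent paths.
4. Let $r$ be an instance of $t_i$, and let $u\equiv v$ be paths with $r/u=r/v$. Then either neither survives $S_{ij}$, or both survive and $S_{ij}(u)\equiv S_{ij}(v)$.

It is *coherent* if, in addition, all $n_i\le1$ and any two sequences $S_{i1},S_{i'1}$ agree on each path that extends both a variable path of $t_i$ and a variable path of $t_{i'}$.

A program is *plain* if it satisfies 1 and 2, its constructors are a constant $0$, a unary $s$ and a binary "$:$", and $t_0,\dots,t_m$ are linear and do not contain $0$.

Plain programs are admissible, with equality as the congruence. Lemma 13 places the programs defined by Burghardt's deletion ordering between the plain and the admissible ones. It also shows that his pair condition implies coherence.

**Theorem 4.** *Satisfiability is*

*(a) PSPACE-complete for coherent programs,*

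*(b) EXPSPACE-complete for admissible programs with all $n_i\le1$,*

*(c) 2EXPTIME-complete for admissible programs.*

*The lower bounds hold for plain programs, in (c) with all $n_i\le2$. For the upper bounds, membership in the class is assumed, but neither $\equiv$ nor the $S_{ij}$ need be supplied.*

**Theorem 5.** *For every $n\ge1$ there is a satisfiable plain program, with all $n_i\le1$ and with $O(n)$ clauses of size $O(n)$, all of whose solutions have depth at least $2^{2^n}$. Before it can answer "true" on this program, the algorithm* inh *must generate at least $2^{2^n}$ goals that differ even up to renaming. Every cs-program with the same solutions has size at least $2^{2^n}$.*

**Theorem 6.** *The sizes of the solutions of an admissible program form an ultimately periodic set. In particular, no admissible program defines the set given by the semi-linear declarations $p(0)$ and $p(x:x)\leftarrow p(x)$.*

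Section 3 proves the lower bounds and Theorem 5. Section 4 compares Definition 3 with [2]. Section 5 proves the upper bounds and Theorem 6.

## 3 Tapes as nested lists

The symbol "$:$" associates to the right. We regard $t_1:\dots:t_k:s(e)$ as a list with $k$ elements and an end marker. Each "$\_$" stands for a new variable. A letter $a$ of an alphabet $\Gamma=\{0,\dots,|\Gamma|-1\}$ is represented by the pattern $\hat a=s^a(\_:\_)$. Different letters have no common instance.

We need to write $2^n$ letters and later read them, although the heads together have only polynomially many paths. For two letters this can be done in a list, as follows. The element being inspected is underlined.

$$\text{write: }\ [Z,\underline X,Y]\to[X,\underline Y],\qquad\qquad\text{read: }\ [\underline X,Y]\to[\underline Y].$$

Each arrow deletes the first element. Writing always inspects the second element, and reading always inspects the first. When such lists are nested $n$ times, all $2^n$ letters are written at one fixed path and read at another. Writing leaves behind exactly the structure that reading needs.

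**Definition 7.** A *sweep automaton* is a nondeterministic finite automaton over $\Gamma^3$ with two distinguished states $\iota_0,\iota$ and a set of *exits* $(\omega,J)$. Here $\omega$ is a state and $J\subseteq\{1,2\}$.

For given $n\ge1$, let $\mathit{Win}$ be the least set of pairs closed under the following rule. Suppose that $c,c_1,c_2\in\Gamma^{2^n}$, that the automaton has a run from $\alpha$ to $\omega$ reading these three words in parallel, and that $(\omega,J)$ is an exit. If $(\iota,c_j)\in\mathit{Win}$ for all $j\in J$, then $(\alpha,c)\in\mathit{Win}$.

**Construction 8.** Define contexts with a hole $\square$ by

$$R_0=W_0=\square,\qquad R_{k+1}=R_k[\square:\_],\qquad W_{k+1}=W_k[\_:\square:\_].$$

Let $W'_k$ be a copy of $W_k$ with new variables, and put

$$C_k[t,t',t'']=R_k[t]:(W_k[t']:\_):(W'_k[t'']:\_).$$

The program has predicates $\mathit{down}_k^\alpha$ and $\mathit{up}_k^\alpha$ for $0\le k\le n$ and each state $\alpha$. Its query is $\mathit{down}_0^{\iota_0}(x)$. For each $k<n$ and each $\alpha$ it has three clauses:

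- **enter:** $\mathit{down}_k^\alpha(t)\leftarrow\mathit{down}_{k+1}^\alpha(t)$, where
$$t=C_k[\,\_:\_:s(\_),\ \ \_:\_:\_:s(\_),\ \ \_:\_:\_:s(\_)\,].$$
- **shift:**
$$\mathit{up}_{k+1}^\alpha(C_k[\,\_:x:s(y),\ \_:x_1,\ \_:x_2\,])\leftarrow\mathit{down}_{k+1}^\alpha(C_k[\,x:s(y),\ x_1,\ x_2\,]).$$
The context $C_k$ has the same variables on both sides.
- **leave:** $\mathit{up}_{k+1}^\alpha(t)\leftarrow\mathit{up}_k^\alpha(t)$, where $t=C_k[\,\_:s(\_),\ \_,\ \_\,]$.

For each transition from $\alpha$ to $\alpha'$ on $(a,a_1,a_2)$ it has the clause

- **cell:** $\mathit{down}_n^\alpha(t)\leftarrow\mathit{up}_n^{\alpha'}(t)$, where $t=C_n[\hat a,\hat a_1,\hat a_2]$.

For each exit $(\omega,J)$ it has the clause

- **next:** $\mathit{up}_0^\omega(\_:x_1:x_2)\leftarrow\bigwedge_{j\in J}\mathit{down}_0^\iota(x_j)$.

The body of **shift** arises by three deletions, one in each hole. Each body term of **next** arises by one deletion at the root. The other clauses delete nothing. So the program is plain. For a fixed automaton it has $O(n)$ clauses of size $O(n)$, and in general it can be built in time polynomial in $n$ and the size of the automaton.

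**Definition 9.** A ground instance of $\hat a$ is both a *read tape* and a *write tape* of height $0$, with *content* $a$. For arbitrary ground terms $Z,E$:

- If $X,Y$ are read tapes of height $h$, then $X:Y:s(E)$ is a read tape of height $h+1$.
- If $X,Y$ are write tapes of height $h$, then $Z:X:Y:s(E)$ is a write tape of height $h+1$.

In both cases the content is that of $X$ followed by that of $Y$. Define $T^\dagger$ for read tapes and $T^\flat$ for write tapes. At height $0$ both equal $T$, and otherwise

$$(X:Y:s(E))^\dagger=Y^\dagger:s(E),\qquad(Z:X:Y:s(E))^\flat=X^\flat:Y^\flat:s(E).$$

Thus $T^\flat$ is a read tape with the same height and content as $T$. Every word of length $2^h$ is the content of tapes of both kinds.

A *step* leads from the head to the body of a ground instance of one of the clauses other than **next**.

**Lemma 10.** *Let $0\le k\le n$, let $C$ be a ground instance of the context $C_k$, and let $T,T_1,T_2,t$ be ground terms. The following are equivalent.*

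1. *Some sequence of steps leads from $\mathit{down}_k^\alpha(C[T,T_1,T_2])$ to $\mathit{up}_k^\omega(t)$ and contains no earlier $\mathit{up}_k$-atom.*
2. *$T$ is a read tape and $T_1,T_2$ are write tapes, all of height $n-k$. The automaton has a run from $\alpha$ to $\omega$ on their contents, and $t=C[T^\dagger,T_1^\flat,T_2^\flat]$.*

*Proof.* We use induction on $n-k$. For $k=n$ only **cell** can be used, and the claim is immediate.

Let $k<n$ and assume 1. The first step must be **enter**. It forces

$$T=X:Y:s(E),\qquad T_j=Z_j:X_j:Y_j:s(E_j)\quad(j=1,2).$$

The argument is therefore $C'[X,X_1,X_2]$ for a ground instance $C'$ of $C_{k+1}$. An $\mathit{up}_k$-atom can only be reached from an $\mathit{up}_{k+1}$-atom, so the sequence contains a first such atom. By induction, $X,X_1,X_2$ are tapes of the required kinds and of height $n-k-1$. Moreover, the automaton has read their contents, and the holes of $C$ now contain

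$$X^\dagger:Y:s(E),\qquad Z_j:X_j^\flat:Y_j:s(E_j).$$

The first list has two elements, so **leave** does not match. The next step is **shift**, which gives

$$Y:s(E),\qquad X_j^\flat:Y_j:s(E_j).$$

The argument is now $C''[Y,Y_1,Y_2]$ for another ground instance $C''$ of $C_{k+1}$. Apply the induction hypothesis up to the next $\mathit{up}_{k+1}$-atom. It shows that $Y,Y_1,Y_2$ are tapes, that the run continues on their contents, and that the holes then contain

$$Y^\dagger:s(E)=T^\dagger,\qquad X_j^\flat:Y_j^\flat:s(E_j)=T_j^\flat.$$

Now only **leave** matches, and it ends the sequence. This proves 2.

Conversely, given 2, cut the run into halves. Use **enter**, the inductive sequence for the first half, **shift**, the inductive sequence for the second half, and **leave**. ∎

**Lemma 11.** *The program of Construction 8 is satisfiable if and only if $(\iota_0,c)\in\mathit{Win}$ for some $c$.*

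*Proof.* Consider a ground proof of $\mathit{down}_0^\alpha(t)$. It begins with **enter**, so

$$t=T:(T_1:V_1):(T_2:V_2)$$

for some ground terms. Only **next** can be a fact, so a sequence of steps reaches an $\mathit{up}_0$-atom. By Lemma 10, $T$ is a read tape and $T_1,T_2$ are write tapes of height $n$, and there is a run from $\alpha$ to some $\omega$ on their contents $c,c_1,c_2$. The proof continues with an exit $(\omega,J)$ and with proofs of

$$\mathit{down}_0^\iota(T_j^\flat:V_j)\qquad(j\in J).$$

Since $T_j^\flat$ has content $c_j$, induction on the height of the proof gives $(\alpha,c)\in\mathit{Win}$.

Conversely, we show by induction on the definition of $\mathit{Win}$ that, if $(\alpha,c)\in\mathit{Win}$ and $T$ is any read tape of height $n$ with content $c$, then $\mathit{down}_0^\alpha(T:V)$ is provable for some ground $V$. Let $c_1,c_2,\omega,J$ witness the membership. Choose write tapes $T_j$ with contents $c_j$. For $j\in J$, obtain $V_j$ from the induction hypothesis for $T_j^\flat$. For $j\notin J$, put $V_j=0$. By Lemma 10 and **next**, $V=(T_1:V_1):(T_2:V_2)$ is as required. ∎

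**Proof of the lower bounds in Theorem 4.** By [3], every language in 2EXPTIME is accepted by an alternating Turing machine using $2^n$ cells, with $n$ polynomial in the input length. Assume that each non-halting configuration has two successors, possibly equal. Encode configurations by words in $\Gamma^{2^n}$, with the state attached to the scanned letter. A finite automaton can check the successor relations on such words read in parallel.

Take the following sweep automaton.

- From $\iota_0$ it checks that $c_1$ is the initial configuration, and exits with $J=\{1\}$.
- From $\iota$ it may check that $c$ is accepting, and exit with $J=\emptyset$.
- From $\iota$ it may also check that $c_1,c_2$ are the two successors of $c$. It then exits with $\{1,2\}$ if $c$ is universal, and with either $\{1\}$ or $\{2\}$ if $c$ is existential.

The automaton has polynomial size. By Lemma 11, the program is satisfiable exactly when the machine accepts. This proves hardness in (c). For a language in EXPSPACE, choose a machine without universal states. Then all $n_i\le1$, which proves hardness in (b).

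For (a) the usual sliding window suffices. Write the computation of a deterministic machine on $\ell-1\ge2$ cells as an infinite word

$$a_1a_2\ldots=\#c_0\#c_1\#\ldots,$$

repeating a halting configuration forever. There is a fixed function $\delta$ with $a_{k+\ell+1}=\delta(a_k,a_{k+1},a_{k+2})$. Take the query $p(\hat a_1:\dots:\hat a_{\ell+1}:y)$. For all letters $a,b,c$ and $e=\delta(a,b,c)$, take the clause

$$p(\hat a:t)\leftarrow p(t),\qquad t=\hat b:\hat c:x_4:\dots:x_{\ell+1}:\hat e:y.$$

Add the fact $p(\hat a:y)$ for each letter $a$ carrying an accepting state. The first $k$ clause applications succeed exactly on the lists beginning with $a_1,\dots,a_{k+\ell+1}$. So a fact can be reached exactly when the machine accepts. This plain program is coherent, since all its bodies arise by the same deletion. ∎

**Proof of Theorem 5.** Use Construction 8 with $\Gamma=\{0,1\}$, reading words as binary numbers with the least significant bit first. From $\iota_0$ the automaton checks $c_1=0\ldots0$ and exits with $\{1\}$. From $\iota$ it either checks $c=1\ldots1$ and exits with $\emptyset$, or checks $c_1=c+1$ without overflow and exits with $\{1\}$. This automaton does not depend on $n$.

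The program is satisfiable by Lemma 11. By the proof of that lemma, every ground proof uses **next** with a nonempty body exactly $2^{2^n}$ times. Each such use passes to a proper subterm, and no clause increases depth. This gives the bound on solutions.

The algorithm *inh* answers "true" only at the end of a chain of calls that forms a resolution proof. Its loop check forbids repetitions along this chain, up to renaming [2, Algorithm 3, rule 2]. The chain has a ground proof as an instance, so it contains $2^{2^n}$ different calls for $\mathit{down}_0^\iota$.

Finally, the body arguments of a cs-clause are distinct variables. A nonempty predicate of a cs-program therefore has a proof in which no predicate repeats on a branch and all unconstrained variables are replaced by a constant. The depth of the resulting term is at most the size of the program. ∎

## 4 Surviving paths and global congruences

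**Lemma 12.** *Let the deletion sequence $S$ apply to $t$.*

*(a) $S$ maps the surviving paths of $t$ bijectively onto the paths of $S(t)$, preserving node symbols and left-to-right order. The longest common prefix of any two surviving paths survives. If a path $u=\ell_1\ldots\ell_h$ survives, then $S(u)$ consists of those letters $\ell_k$ for which $\ell_1\ldots\ell_{k-1}$ survives.*

*(b) $S$ applies to every instance $\beta t$, and $S(\beta t)=\beta S(t)$. If $u$ is a variable path of $t$, then $S(u.w)=S(u).w$, the two sides being defined together.*

*(c) If $u$ has a surviving extension in $t$, it has a least one, $u^+$. For every surviving path $u.w$ of $t$ we have $S(u.w)=S(u^+).\tilde w$. The map $w\mapsto\tilde w$ and the subterm $S(t)/S(u^+)$ depend only on $t/u$ and on the set of paths $w$ of $t/u$ for which $u.w$ survives.*

*Proof.* For one deletion, (a) follows from Definition 2. The letter formula shows that the prefixes of $S(u)$ are the images of the surviving prefixes of $u$. It also shows that $S$ preserves longest common prefixes. Hence (a) is preserved under composition.

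For (b), consider one deletion $q\leftarrow q.q'$. Both $q$ and $q.q'$ are paths of $t$, and $u$ is a maximal path of $t$. So each of them is a prefix of $u.w$ exactly when it is a prefix of $u$. This gives (b) for one deletion, and induction gives it for sequences.

For (c), let $u^+$ be the longest common prefix of the surviving extensions of $u$ in $t$. The letter formula drops all letters between $u$ and $u^+$, and $\tilde w$ consists of the retained letters of $w$. By the description of prefixes just given, the paths of $S(t)$ extending $S(u^+)$ are exactly the images of the surviving extensions of $u$. ∎

We now recall the conditions of [2]. Let $\equiv_t$ be the congruence generated by the pairs of paths at which $t$ has equal subterms. A deletion sequence is *compatible* with a congruence if congruent paths always survive together. Let $\langle\,,\rangle$ be a new pairing symbol, and let different clauses have disjoint variables. Besides condition 3.1, Burghardt requires a congruence $\equiv^*$ with the following properties [2, Definitions 13 and 14 and the text between them].

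- (i) If $f$ is not a constant and $u.f.k\equiv^*v.f.k$ for all its argument positions $k$, then $u\equiv^*v$.
- (ii) If ${\equiv_t}\subseteq{\equiv^*}$ and $S$ is compatible with $\equiv^*$, then ${\equiv_{S(t)}}\subseteq{\equiv^*}$.
- (iii) $\equiv^*$ contains $\equiv_{t_i}$ and $\equiv_{\langle t_i,t_{i'}\rangle}$ for all heads $t_i,t_{i'}$, and $t_{ij}=S_{ij}(t_i)$ with $S_{ij}$ compatible.

As his termination proof requires, we include ${\equiv_{t_0}}\subseteq{\equiv^*}$ in (iii). The pair condition for *inf* is:

- (iv) For any two clauses with $n_i=n_{i'}=1$, some compatible sequence takes $\langle t_i,t_{i'}\rangle$ to $\langle t_{i1},t_{i'1}\rangle$.

**Lemma 13.** *Read (i)–(iv) with sequences that apply to the terms concerned. A program satisfying 3.1 and (i)–(iii) is admissible. If all $n_i\le1$ and (iv) also holds, it is coherent. Every plain program satisfies (i)–(iii), and the programs used for hardness in Theorem 4(a) also satisfy (iv).*

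*Proof.* Take $\equiv$ to be $\equiv^*$. Only the last assertion of 3.4 needs proof. Let $S=S_{ij}$, and let $u\ne v$ be congruent surviving paths with $r/u=r/v$. Obtain $r^\circ$ from $r$ by replacing the leaves by variables, all distinct except that the leaves at $u.w$ and $v.w$ receive the same variable.

If two subterms of $r^\circ$ are equal, their corresponding leaves have congruent paths. Applying (i) upwards from the leaves gives ${\equiv_{r^\circ}}\subseteq{\equiv^*}$. By compatibility and Lemma 12(c), $S(r^\circ)$ has equal subterms at $S(u)$ and $S(v)$. Now (ii) gives $S(u)\equiv^*S(v)$.

Next let $S$ be as in (iv). Condition (iii) with $i=i'$ gives $\langle\rangle.1\equiv^*\langle\rangle.2$. By compatibility and Lemma 12(a), the root survives and $S$ acts on both components by the same partial map $S'$. Both $S'$ and $S_{i1}$ retain all or none of the occurrences of each variable of $t_i$. So both map the occurrences of the variables of $t_{i1}$, in left-to-right order, onto the variable paths of $t_{i1}$. By Lemma 12(b) they agree on all extensions of variable paths of $t_i$. The same holds for $i'$, which proves coherence.

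For a plain program, let $\equiv^*$ be generated by $\langle\rangle.1\equiv^*\langle\rangle.2$. Its nontrivial classes are the *mirror pairs* $\{\langle\rangle.1.w,\ \langle\rangle.2.w\}$. Condition (i) is clear. Condition (iii) holds because the heads and the query have pairwise distinct leaves and no deletion mentions the pairing symbol. By Lemma 12(a), a compatible sequence maps surviving mirror pairs to mirror pairs. Applying this to equal leaves, and then using (i), gives (ii). For the programs of Theorem 4(a), performing their common deletion in both components gives (iv). ∎

**Example 14.** In [2] a deletion $q\leftarrow q.q'$ may also be used on a term of which $q$ is not a path. It then leaves the term unchanged. If clause bodies may be formed in this way, satisfiability is undecidable, even with all $n_i\le1$ and (i)–(iv).

Write $\mathsf{hd}$ and $\mathsf{tl}$ for the letters ${:}.1$ and ${:}.2$. Add $\mathsf{hd}\equiv^*\mathsf{tl}$ to the congruence just used, as in [2, Example 6]. The mirror-pair argument again gives (i) and (ii). The sequence

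$$\mathsf{hd}.s.1\leftarrow\mathsf{hd}.s.1.\mathsf{tl},\qquad\mathsf{tl}.s.1\leftarrow\mathsf{tl}.s.1.\mathsf{tl}$$

is compatible. It produces the body of every clause of the forms

$$p(s(\hat a:x):y)\leftarrow p'(s(x):y),\qquad p(x:s(\hat a:y))\leftarrow p'(x:s(y)).$$

Since the same sequence serves all clauses, (iv) holds as well.

With the query $p_0(x:x)$, such clauses let a finite control read two copies of one list independently. A fact $p(s(s(x)):s(s(y)))$ tests that both copies are exhausted. Given pairs of words $(u_k,v_k)$, let the control repeatedly choose $k$, read $u_k$ from the first copy and $v_k$ from the second, and allow the fact after any complete round. Satisfiability is then Post's correspondence problem, which is undecidable [8]. The property of [2] that fails under this reading is closure under substitutions, (2.5′).

## 5 Goals with few distinct subterms

Fix an admissible program. The argument below is a quantitative form of Burghardt's idea that deletions commute with unification [2, Theorems 10–12]. We prove what we need directly.

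**Definition 15.** A set $U$ of paths is *closed* if it contains the paths of $t_0,\dots,t_m$ and has the following property. If $u\in U$ has an extension that survives $S_{ij}$ in an instance of $t_i$, then $S_{ij}(u^+)\in U$.

Fix a closed set $U$. A *link* of a term $t$ is a pair $u,v$ of its paths with

$$u,v\in U,\qquad u\equiv v,\qquad t/u=t/v.$$

Let $\approx_t$ be the equivalence on the paths of $t$ generated by the pairs $(u.w,v.w)$ with $(u,v)$ a link. The term $t$ is *anchored* if

1. every path at which $t$ has a constructor is $\approx_t$-equivalent to a path in $U$, and
2. any two occurrences of a variable are $\approx_t$-equivalent.

Paths that are $\approx_t$-equivalent are congruent and carry equal subterms. Hence an anchored term has at most $|U|$ distinct non-variable subterms. By 3.3, the terms $t_0,\dots,t_m$ are anchored.

**Lemma 16.** *The most general common instance $r$ of two unifiable, variable-disjoint anchored terms $g,g'$ is anchored.*

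*Proof.* Links of $g$ and $g'$ are links of $r$, so $\approx_r$ contains $\approx_g$ and $\approx_{g'}$. Let $F$ be the set of paths of $r$ that are $\approx_r$-equivalent to a path at which $g$ or $g'$ has a constructor. At each path in $F$, the term $r$ has a constructor.

Choose a new variable $z_{[u]}$ for each class $[u]$ of $\approx_r$. By recursion on the size of $r/u$, define

$$\rho(u)=\begin{cases}f(\rho(u.f.1),\dots,\rho(u.f.k))&\text{if }u\in F\text{ and }r/u\text{ has the }k\text{-ary root }f,\\ z_{[u]}&\text{if }u\notin F.\end{cases}$$

The same recursion shows that $\rho(u)$ depends only on $[u]$. By 15.2, sending the variable $g/u$ to $\rho(u)$ is therefore a well-defined substitution. It maps $g$ to $\rho(\varepsilon)$. The same applies to $g'$, so $\rho(\varepsilon)$ is an instance of $r$.

Consequently every constructor path of $r$ lies in $F$, and 15.1 for $r$ follows from 15.1 for $g$ and $g'$. If $u,v$ are occurrences of one variable in $r$, then $u,v\notin F$ and $\rho(u)=\rho(v)$. Hence $[u]=[v]$, which is 15.2. ∎

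**Lemma 17.** *If $r=\beta t_i$ is anchored, then every $\beta t_{ij}$ is anchored. Each variable of $r$ occurs in at most one of the terms $\beta t_{ij}$, and if it does, it occurs there as often as in $r$.*

*Proof.* Put $S=S_{ij}$ and $r'=S(r)=\beta t_{ij}$. By 3.4, each class of $\approx_r$ survives entirely or not at all.

Let $(u,v)$ be a link of $r$ such that some path $u.w$ of $r$ survives. The same relative paths survive below $u$ and below $v$. Thus $u^+=u.w_0$ and $v^+=v.w_0$ for some $w_0$. The paths $S(u^+)$ and $S(v^+)$ lie in $U$ because $U$ is closed. They are congruent by 3.4, and they carry equal subterms by Lemma 12(c). So they form a link of $r'$. Lemma 12(c) now gives

$$S(u.w)=S(u^+).\tilde w\ \approx_{r'}\ S(v^+).\tilde w=S(v.w).$$

Hence $S$ maps each surviving class of $\approx_r$ into one class of $\approx_{r'}$. It also maps surviving members of $U$ into $U$. By Lemma 12(a), both 15.1 and 15.2 pass from $r$ to $r'$.

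The occurrences of a variable $z$ of $r$ lie in one class, so $S$ retains all or none of them. Suppose that $z$ occurs in both $\beta t_{ij}$ and $\beta t_{ij'}$. Take an occurrence $u.w$ of $z$ in $r$, where $u$ is a variable path of $t_i$. It survives both sequences, and by Lemma 12(b) so does $u$. The variable $t_i/u$ thus occurs in $t_{ij}$ and $t_{ij'}$, and 3.1 gives $j=j'$. ∎

**Lemma 18.** *There is a closed set with at most $N2^d$ elements. For a coherent program there is one with at most $N(d+1)$ elements.*

*Proof.* By the letter formula, $S_{ij}(u^+)$ is a subsequence of $u$. So the set of all subsequences of paths of $t_0,\dots,t_m$ is closed. This gives the first bound.

For a coherent program, put $\varphi(u)=S_{i1}(u)$ whenever $u$ extends a variable path of $t_i$ and survives $S_{i1}$. Coherence makes $\varphi$ a well-defined partial map. Let $A$ be the set of paths of the query, the heads and the bodies, and let $U$ be the closure of $A$ under $\varphi$. Where defined, $\varphi(u)$ is either $u$ or a shorter path. Hence $|U|\le N(d+1)$.

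To see that $U$ is closed, let $u\in U$ have a surviving extension in an instance of $t_i$. If $u$ is a path of $t_i$, then so is $u^+$, by Lemma 12(b). In this case $S_{i1}(u^+)\in A$. Otherwise $u$ extends a variable path of $t_i$. Then Lemma 12(b) gives $u^+=u$, and $S_{i1}(u)=\varphi(u)\in U$. ∎

**Algorithm 19** (alternating resolution). Start with the query. At a goal $p(g)$:

1. Choose existentially a clause with $p_i=p$, and rename its variables apart from $g$.
2. Compute a most general unifier $\beta$ of $g$ and $t_i$. Reject if there is no such clause or no unifier.
3. Accept if $n_i=0$. Otherwise choose $j$ universally and continue with $p_{ij}(\beta t_{ij})$.

**Proof of the upper bounds in Theorem 4.** By Lemmas 16 and 17, all terms $g$ and $\beta t_i$ that arise are anchored, and the subgoals in step 3 share no variables.

If $p(g)$ has a provable ground instance, the first clause of a ground proof gives subgoals that have ground instances with shorter proofs. By induction the algorithm accepts. Conversely, suppose that all subgoals have provable ground instances. Since they share no variables, one ground substitution produces all these instances. Extended to the remaining variables of $\beta t_i$, it gives a provable instance of $p(g)$. Induction on the accepting computation tree completes the proof of correctness.

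Store $g$ as an acyclic graph in which equal subterms are shared. Since $g$ is anchored, this graph has $O(N|U|)$ nodes and edges. Unification of such graphs takes polynomial time [7], as do forming the subgoal and restoring the sharing. So the algorithm uses space polynomial in $N|U|$, without knowing $U$ or $\equiv$.

By Lemma 18 this space is at most exponential. Alternating exponential space equals 2EXPTIME [3], which gives (c). If all $n_i\le1$, there is no universal branching, and Savitch's theorem gives (b). For coherent programs the space is polynomial, which gives (a). ∎

The same graph bound shows that, up to renaming, at most $2^{\mathrm{poly}(N)\cdot2^d}$ goals can arise. The programs of Theorem 5 have $N=O(n^2)$ and $d=2n+O(1)$. So the doubly exponential dependence on $d$ is necessary.

**Proof of Theorem 6.** For each goal $p(g)$ reachable in Algorithm 19, consider the numbers $|t|-|g|$, where $t$ is a ground instance of $g$ and $p(t)$ is provable. We construct a context-free grammar over one letter $a$ that generates these numbers as word lengths.

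Take a clause whose head unifies with $p(g)$, and put $r=\beta t_i$. Let $k(x)$ be the number of occurrences of $x$ in $r$. Let $D$ be the set of variables of $r$ that occur in no subgoal. By Lemma 17, every ground substitution $\theta$ satisfies

$$|\theta r|-|g|=(|r|-|g|)+\sum_j\bigl(|\theta\beta t_{ij}|-|\beta t_{ij}|\bigr)+\sum_{x\in D}k(x)\bigl(|\theta x|-1\bigr).$$

The summands depend on disjoint sets of variables. The possible values of $|\theta x|-1$ are exactly the finite sums of arities of constructors.

Introduce a nonterminal $[p(g)]$ for each of the finitely many goals up to renaming. For each choice of a clause as above, take the production

$$[p(g)]\to a^{|r|-|g|}\ \prod_j[p_{ij}(\beta t_{ij})]\ \prod_{x\in D}E_{k(x)}.$$

For each $E_k$ used, add $E_k\to\varepsilon$ and $E_k\to a^{k\cdot\mathrm{arity}(f)}E_k$ for all constructors $f$. By the displayed identity, induction on ground proofs and on derivations shows that $[p(g)]$ generates exactly the required lengths. The word lengths of a context-free language form an ultimately periodic set [6]. Adding $|t_0|$ preserves this property.

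The declarations $p(0)$ and $p(x:x)\leftarrow p(x)$ define the complete binary trees. Their sizes are the numbers $2^h-1$ with $h\ge1$, and these do not form an ultimately periodic set. ∎

## 6 Outlook

For the deletion ordering, Theorem 4(c) removes the restriction to one body atom from the satisfiability test and determines the cost of doing so. We have not treated closure under conjunction for such programs, or the recognition of admissible programs with non-linear heads.

The lower bounds carry over to any other ordering that admits the programs of Section 3. The upper bounds and Theorem 6 are specific to deletions. The proof of Theorem 6 depends on the fact that a subgoal retains either all occurrences of a variable or none. A common extension of Burghardt's class and the semi-linear declarations would have to handle clauses that retain only some occurrences. Whether a natural extension of this kind is decidable remains open.
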